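# Cryptographic Fairness of Compact Multi-Lock: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a penalty protocol, a party who learns the output of a multi-party computation and then quits must pay the honest parties. Friolo, Massacci, Ngo and Venturi showed that their Compact Multi-Lock protocol achieves this in the stand-alone hybrid model, against static corruption of up to $n-1$ of the $n$ parties. They assume threshold secret sharing, semantically secure encryption, and perfectly binding, computationally hiding commitments. Their proof goes through five rewinding experiments and leaves the running time of the simulator to the Goldreich–Kahan technique.

We give a short, self-contained proof under the same non-uniform assumptions. Our simulator reruns the protocol, tossing a fair coin each time to choose between a dummy output and the true one. It estimates no probability, and needs at most $2\lambda+1$ runs on average for security parameter $\lambda$. As in the original proof, the parties compute a common output and the simulation takes expected polynomial time. We read the penalty as a minimum that the ideal adversary may exceed, since with an exact penalty the statement fails for $n\ge3$.

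*Index Terms:* multi-party computation, penalties, rewinding.

## I. Introduction

A protocol for multi-party computation is *cryptographically fair* if cheaters cannot obtain the output while denying it to the honest parties. Cleve [1] showed that this cannot be guaranteed in general without an honest majority. One remedy is to make the cheaters pay: the parties deposit coins, and whoever withholds the output forfeits a deposit [2], [3]. In the Multi-Lock protocol [4] all deposits are made in one atomic step. The on-chain cost can be reduced by encrypting the output and releasing only the shares of a short key [5].

The Compact Multi-Lock protocol (CML) of Friolo, Massacci, Ngo and Venturi [6] has both features, and its security is the main cryptographic theorem of their paper [6, Thm. 1]. The difficulty in proving it is one of timing. The adversary sees the ciphertext *before* deciding whether to lock its coins, whereas the simulator learns the output only *after* making a deposit. As in [7], the simulator of [6] therefore starts with a dummy ciphertext. If the adversary locks, the simulator obtains the output and rewinds with real ciphertexts until the adversary locks again.

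Let $p_0$ and $p_1$ be the probabilities of locking in a dummy run and in a real run. The rewinding costs $p_0/p_1$ runs on average, and this ratio can be huge even though $|p_0-p_1|$ is negligible. For this point, [6] refers to the technique of Goldreich and Kahan [8], [9, §5.4]. That technique estimates $p_0$ by sampling, controls the estimate with a tail bound, derives a rewinding budget from it, and adds an exponential time-out in case the estimate is bad. This suggests the following question:

> *Can CML be proven secure without estimating anything, and without rewinding inside the reductions?*

**Our Contribution.** We show that it can. After learning the output, our simulator keeps making dummy runs, mixed with real ones by a fair coin. It adopts the first real run that locks, and gives up if $\lambda$ dummy runs lock first. The expected number of additional runs is then at most

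$$p_0\cdot\lambda\cdot\frac{2}{p_0+p_1}\le 2\lambda,$$

and the probability of giving up is

$$p_0\Big(\frac{p_0}{p_0+p_1}\Big)^{\lambda}\le|p_0-p_1|+2^{-\lambda}.$$

These two lines replace the Goldreich–Kahan analysis. We also compare the real and ideal worlds directly, so that the computational assumptions are applied only to a single message, with no rewinding involved.

**Relation to Earlier Work.** The plan of making a dummy run and then rewinding comes from [6], [7]. The three substitutions in our Lemma 2 are those of [6], where they are carried out inside the rewinding experiments. Using successful dummy runs to limit the rewinding is the idea behind the estimate in [8]. Flipping randomly chosen coins until one lands heads is the *Bernoulli race* of Dughmi, Hartline, Kleinberg and Niazadeh [10], who used it in mechanism design. What we add is the use of such races as the rewinding procedure, which we have not found in the literature, and the resulting direct analysis.

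In zero knowledge, the Goldreich–Kahan technique has been avoided by changing the protocol [11] or by relaxing the notion of expected polynomial time [12]. We do neither.

**Summary of Results.** In §II we fix the model, including three conventions on how the definition in [6] is to be read. In §III we recall CML and state the theorem, which we prove in §IV without using any outside result. In §V we compare the two proofs, and in §VI we conclude. The appendix justifies two of the conventions and is not needed for the proof.

## II. Security Model

### A. The Real and Ideal Worlds with Coins.

We work in the stand-alone model of [6]. Let $f$ be an efficiently computable, possibly randomized, $n$-party function. Its value $y\in\{0,1\}^m$ goes to every party, as it does in the protocol and the proof of [6].

A non-uniform probabilistic polynomial-time (PPT) distinguisher $\mathsf D$ chooses the inputs, the initial wallets, an auxiliary input for the adversary, and a set $\mathcal I\subsetneq[n]$ of corrupted parties. We write $\mathcal H=[n]\setminus\mathcal I$ and $h=|\mathcal H|$. The adversary controls the corrupted parties and their coins. Honest parties can afford their deposits, and the coins they commit to the protocol are out of $\mathsf D$'s reach until it ends.

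At the end, $\mathsf D$ receives the *outcome*: the adversary's output, the honest outputs, and the change in each party's balance. A protocol *$(n-1)$-securely computes* a functionality if, for every PPT adversary $\mathsf A$, there is an efficient simulator $\mathsf S$ such that no $\mathsf D$ distinguishes the real outcome from the ideal one with non-negligible advantage.

### B. Cryptographic Fairness with Penalties.

The functionality $\mathcal F_f^*$ [3], [6] has a minimum penalty $q>0$. It collects an input and a safety deposit from each honest party. From $\mathsf S$ it collects the corrupted inputs and $hq$ coins (no coins if $\mathcal I=\emptyset$). It then returns the safety deposits and shows $y$ to $\mathsf S$, who gives one of two answers.

- $\mathtt{continue}$: the honest parties receive $y$, and $\mathsf S$ gets its coins back. (In [6], $\mathsf S$ may also donate some of them. We never use this option.)
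- $\mathtt{abort}$, or silence: each honest party outputs $\bot$ and receives $q$ coins.

We adopt the following conventions.

**(C1)** If $\mathsf S$ never contacts $\mathcal F^*_f$, the honest parties output $\bot$ and keep their coins.

**(C2)** An efficient simulator is one that runs in expected polynomial time.

**(C3)** When aborting, $\mathsf S$ may attach further coins, which are divided equally among the honest parties.

The proof in [6] uses (C1) and (C2), although the definition there says PPT. Convention (C3) corrects the printed functionality, which calls $q$ a minimum but pays exactly $q$ on abort. CML pays $q$ *per defaulting party*, so without (C3) the theorem is false for $n\ge3$ (Proposition 1). Extra payments of this kind appear explicitly in [13, Fig. 5]. Our proof uses (C3) only when two or more parties default.

### C. Security Assumptions.

Below, $\approx$ denotes indistinguishability for non-uniform PPT algorithms, and each condition is required for all sequences of messages $\mu,\mu'$. We use three efficient primitives.

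1. An *$(n,n)$-threshold secret sharing scheme* $(\mathsf{Share},\mathsf{Recon})$, with secrets in $\{0,1\}^\lambda$ and shares in $\{0,1\}^k$. The $n$ shares always reconstruct the secret, and $\mathsf{Share}(\mu)_{\mathcal I}\approx\mathsf{Share}(\mu')_{\mathcal I}$ for $\mathcal I\subsetneq[n]$.
2. A *semantically secure encryption scheme* $(\mathsf{Enc},\mathsf{Dec})$ for $m$-bit messages. Decryption is always correct, and $\mathsf{Enc}(\kappa,\mu)\approx\mathsf{Enc}(\kappa,\mu')$ for uniform $\kappa\in\{0,1\}^\lambda$.
3. A *perfectly binding, computationally hiding commitment* for $k$-bit messages. No string can be opened to two different messages, and $\mathsf{Commit}(\mu)\approx\mathsf{Commit}(\mu')$.

## III. The Penalty Protocol

### A. Protocol Description.

For $u\in\{0,1\}^m$, the procedure $\mathsf{Deal}(u)$ samples

$$\kappa\leftarrow\{0,1\}^\lambda,\quad(\kappa_1,\dots,\kappa_n)\leftarrow\mathsf{Share}(\kappa),\quad\gamma_i=\mathsf{Commit}(\kappa_i;\alpha_i),\quad c\leftarrow\mathsf{Enc}(\kappa,u),$$

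with independent uniform $\alpha_i$. It gives $((\gamma_j)_{j\in[n]},c,\kappa_i,\alpha_i)$ to party $\mathsf P_i$. Let $\tilde f(x_1,\dots,x_n)=\mathsf{Deal}(f(x_1,\dots,x_n))$.

*Compact Multi-Lock* [6]. The protocol uses the unfair functionality $\mathcal F_{\tilde f}$ and the multi-lock functionality $\mathcal F^*_{\sf ML}$ of [4]. Both are described along with the steps.

1. *Share distribution.* The parties send their inputs to $\mathcal F_{\tilde f}$, with a default value standing in for a missing input. The adversary sees the corrupted parties' outputs first and may abort, in which case the honest parties output $\bot$.
2. *Lock.* Each party sends $\mathcal F^*_{\sf ML}$ a deposit of $d=(n-1)q$ coins together with its terms. The terms consist of $d$, a timeout $\tau$, and the $n$ predicates that check openings of $\gamma_1,\dots,\gamma_n$. If all $n$ deposits arrive with identical terms, $\mathcal F^*_{\sf ML}$ announces $\mathtt{locked}$. Otherwise it refunds the deposits, and the honest parties output $\bot$.
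3. *Redeem.* In round $\tau$, each $\mathsf P_i$ submits $(\kappa_i,\alpha_i)$. If this opens $\gamma_i$, then $\mathcal F^*_{\sf ML}$ publishes it and returns the deposit of $\mathsf P_i$. If all $n$ openings are published, each party outputs $\mathsf{Dec}(\mathsf{Recon}(\kappa_1,\dots,\kappa_n),c)$.
4. *Compensation.* Otherwise the honest parties output $\bot$. A party that did not redeem is a *defaulter*. In round $\tau+1$, the deposit of each defaulter is paid out, $q$ coins to every other party.

### B. Analysis of Cryptographic Fairness.

**Theorem 1** ([6, Thm. 1], read with (C1)–(C3)). *Under the assumptions of §II-C, and for every $f$ as in §II-A, CML $(n-1)$-securely computes $\mathcal F^*_f$ in the $(\mathcal F_{\tilde f},\mathcal F^*_{\sf ML})$-hybrid model. The simulator uses the adversary as a black box and runs it at most $2\lambda+1$ times in expectation.*

## IV. Proof of Theorem 1

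If $\mathcal I=\emptyset$, the claim follows from correctness of the primitives. We thus assume $1\le h\le n-1$.

### A. The Simulator.

The simulator samples a random tape for $\mathsf A$ once and for all. This determines the inputs that $\mathsf A$ sends to $\mathcal F_{\tilde f}$.

Let $\mathsf{Run}(u)$ be a complete execution of CML against $\mathsf A$ in which $\mathcal F_{\tilde f}$ hands out a fresh $\mathsf{Deal}(u)$. No honest input is needed for this, so $\mathsf S$ can sample it internally, with fictitious coins. A run *locks* if $\mathcal F^*_{\sf ML}$ announces $\mathtt{locked}$. We call $\mathsf{Run}(0^m)$ a *dummy run* and $\mathsf{Run}(y)$ a *real run*.

> **Simulator $\mathsf S$**
>
> 1. Sample a dummy run. If it does not lock, adopt it and halt.
> 2. Send $\mathsf A$'s inputs and $hq$ coins to $\mathcal F_f^*$, and receive $y$.
> 3. Repeat the following *race* up to $\lambda$ times. Sample runs, each dummy or real according to a fresh fair coin, until one locks. If that run is real, adopt it and halt.
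> 4. Give up: send $\mathtt{abort}$ and output $\mathtt{fail}$.

To *adopt* a run, $\mathsf S$ settles with $\mathcal F^*_f$ as in the last column of Table I. It then distributes its remaining coins among the corrupted parties as in the run, and outputs what $\mathsf A$ output in the run.

**Table I. Settling an adopted run**

| Run | Honest output | Gain of each honest party | Message to $\mathcal F_f^*$ |
|---|---|---|---|
| Does not lock | $\bot$ | $0$ | none |
| Real, locks, no defaulter | $y$ | $0$ | $\mathtt{continue}$ |
| Real, locks, $s\ge1$ defaulters | $\bot$ | $sq$ | $\mathtt{abort}$, with $(s-1)hq$ further coins |

### B. Analysis of the Simulator.

**Lemma 1.** *$\mathsf S$ can afford its payments. If it adopts a run, the ideal outcome equals the outcome of that run.*

*Proof.* $\mathsf S$ pays only after a run has locked. The corrupted parties must then own at least $|\mathcal I|d\ge|\mathcal I|hq$ coins, and $\mathsf S$ pays at most $|\mathcal I|hq$ in total.

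The two middle columns of Table I are read off the protocol. In the second row, perfect binding forces the published shares to be the dealt ones, so the honest parties recover $\kappa$ and then $y$. In each row, the last column produces the same honest outputs and gains in the ideal world. Coins are conserved in both worlds, so $\mathsf S$ is left with the total that $\mathsf A$ holds at the end of the run. ∎

Let $V(u)=((\gamma_j)_{j\in[n]},c,(\kappa_i,\alpha_i)_{i\in\mathcal I})$ be the *packet* that the adversary receives from $\mathsf{Deal}(u)$.

**Lemma 2.** *$V(u)\approx V(u')$ for all sequences of messages $u,u'$.*

*Proof.* We make three substitutions in $V(u)$.

First, for each $i\in\mathcal H$ in turn, replace $\gamma_i$ by a commitment to $0^k$. Hiding applies because $\alpha_i$ is not in the packet.

The honest shares are now unused. By privacy, we may take the corrupted shares from $\mathsf{Share}(0^\lambda)$ instead, and compute their commitments accordingly.

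The key $\kappa$ now occurs only in $c$. By semantic security, we may replace $c$ by $\mathsf{Enc}(\kappa,0^m)$.

Each reduction builds the rest of the packet around its challenge. By averaging, the first has $\kappa$ and its shares hard-wired, and the second has $\kappa$ hard-wired. The final distribution does not depend on $u$. ∎

Now fix $\lambda$ and the random tapes of $\mathsf D$, $\mathsf A$ and $f$. This fixes $y$, and the real execution is exactly $\mathsf{Run}(y)$. Let $p_0$ and $p_1$ be the probabilities that a dummy run and a real run lock. Let $\theta$ be the probability that $\mathsf S$ gives up.

**Lemma 3.** *$\mathsf S$ samples at most $2\lambda+1$ runs in expectation, and $\theta\le|p_0-p_1|+2^{-\lambda}$. A run adopted in Step 3 is distributed as a real run conditioned on locking.*

*Proof.* Step 3 is reached with probability $p_0$, so we may assume $p_0>0$. Each run in a race locks with probability $(p_0+p_1)/2$, so a race lasts $2/(p_0+p_1)$ runs on average. The expected total is at most

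$$1+p_0\cdot\lambda\cdot\frac2{p_0+p_1}\le2\lambda+1.$$

The last run of a race is a sample from the even mixture of dummy and real runs, conditioned on locking. Hence it is dummy with probability $p_0/(p_0+p_1)$, and otherwise it is a real run conditioned on locking. The races are independent, which gives the last claim and also

$$\theta=p_0(1+t)^{-\lambda},\qquad\text{where }t=p_1/p_0.$$

If $t\ge1$, then $\theta\le2^{-\lambda}$. On $[0,1]$, the convex function $(1+t)^{-\lambda}$ lies below its chord $1-t+t2^{-\lambda}$, so $\theta\le p_0-p_1+2^{-\lambda}$. ∎

Each run takes strict polynomial time, so $\mathsf S$ is efficient. It remains to compare the two worlds.

Let $a_0$ be the probability that a dummy run does not lock and $\mathsf D$ accepts its outcome. Define $a_1$ in the same way for a real run. Let $\beta$ be the probability that $\mathsf D$ accepts the outcome of a real run conditioned on locking, with $\beta=0$ if $p_1=0$. By Lemmas 1 and 3,

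$$\Pr[\mathsf D\text{ accepts in the real world}]=a_1+p_1\beta,$$

$$\Pr[\mathsf D\text{ accepts in the ideal world}]=a_0+(p_0-\theta)\beta+\theta\beta',$$

where $\beta'\in[0,1]$ accounts for giving up. The two differ by at most

$$|a_0-a_1|+|p_0-p_1|+\theta\ \le\ 3\varepsilon(\lambda)+2^{-\lambda},\tag{1}$$

where $\varepsilon(\lambda)$ is the largest value of $|a_0-a_1|$ or $|p_0-p_1|$ over all choices of the fixed tapes. Averaging over the tapes, the right side of (1) bounds the advantage of $\mathsf D$.

Unless and until a run locks, the honest parties send $\mathcal F^*_{\sf ML}$ only their deposits and their terms, and the terms are determined by $\gamma_1,\dots,\gamma_n$. So, given the tapes, the events "the run locks" and "the run does not lock and $\mathsf D$ accepts" can both be decided in polynomial time from the packet alone. For each $\lambda$, hard-wire the tapes and the event that attain $\varepsilon(\lambda)$. This gives a non-uniform distinguisher between $V(0^m)$ and $V(y)$ with advantage $\varepsilon(\lambda)$. By Lemma 2, $\varepsilon$ is negligible, and Theorem 1 is proved. ∎

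*Further considerations.* In every execution of CML, all honest parties deposit and receive the same amounts in the same rounds. Their discounted costs therefore agree for any common discount function, which is the financial fairness property of [6].

## V. Comparison of the Proofs

Some rule for giving up is needed. Suppose that $\mathsf A$ locks only when its packet equals one fixed value in the support of $V(0^m)$. By perfect binding, a packet determines the key and hence the plaintext. So $p_0>0$, while $p_1=0$ whenever $y\neq0^m$. A simulator that waits for a real run to lock would then, with positive probability, run forever.

The proof in [6] does not spell out its rule, and refers to [8], [9] for it. Table II therefore compares §IV with that proof together with the technique it cites.

**Table II. Ingredients of the two proofs**

| | [6], with [8], [9] | §IV |
|---|---|---|
| Real versus ideal world | chain of five rewinding experiments | inequality (1) |
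| Reductions | emulate a rewinding experiment | run the adversary once |
| Rule for giving up | estimate $p_0$, derive a budget, add a time-out | stop after $\lambda$ races |
| Analysis of the rule | tail bound and cases, by citation | mean of a geometric variable, and convexity |
| Explicit bounds | not given | $2\lambda+1$ expected runs, error $3\varepsilon+2^{-\lambda}$ |

## VI. Conclusions and Open Problems

### A. Lesson Learnt

A simulator that can sample dummy runs does not need to know how often they succeed. If it mixes them into the rewinding, they stop the loop at the right time scale. Lemma 3 uses nothing specific to CML: it holds for any two samplable distributions of runs and any efficiently recognizable notion of success.

### B. Open Problems

*Strict polynomial time.* Stopping $\mathsf S$ after $(2\lambda+1)/\delta$ runs adds at most $\delta$ to the error, by Markov's inequality. This gives strict polynomial time for any inverse-polynomial $\delta$. For negligible error, Proposition 2 rules out black-box simulators with a fixed polynomial number of queries. We leave the non-black-box case open.

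*Universal composability.* Our simulator still rewinds. We do not address the question, raised in [6], of matching the efficiency of CML with a universally composable protocol in the plain model.

## Appendix: On Conventions (C2) and (C3)

**Proposition 1.** *If $n\ge3$ and $\mathcal F^*_f$ pays exactly $q$ on abort, then CML does not $(n-1)$-securely compute $\mathcal F^*_f$.*

*Proof.* Let two corrupted parties lock and then default. Each honest party gains $2q$, whereas in the ideal world it gains at most $q$. The distinguisher sees the balances. ∎

The next argument adapts the rarely-continuing adversary of Barak and Lindell [14].

**Proposition 2.** *Let $n=2$ and $f(x_1,x_2)=x_2\in\{0,1\}^\lambda$, and let $T=T(\lambda)$ be a polynomial. Suppose that a simulator for CML makes at most $T$ oracle queries to the adversary, and has no other access to the adversary or its auxiliary input. Then it fails for some PPT adversary.*

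*Proof.* Let $\rho$ be the largest power of $1/2$ with $(T+1)\rho\le1/2$. The distinguisher picks $x_2$ uniformly and corrupts $\mathsf P_1$. As auxiliary input it picks a $(T+1)$-wise independent predicate $g$ on packets, with $\Pr[g(v)=1]=\rho$. The adversary aborts if its packet $v$ has $g(v)=0$. Otherwise it follows the protocol, and outputs $v$ and both openings.

Let $E$ be the efficiently checkable event that the output consists of a packet $v$ with $g(v)=1$ and valid openings under which $v$ decrypts to $x_2$. In the real world $\Pr[E]=\rho$, and $\mathsf P_2$ receives an output or a compensation with probability $\rho$. A successful simulator therefore contacts $\mathcal F^*_f$ with probability at most $\rho+\mathrm{negl}(\lambda)$.

Until it makes contact, the simulator's view is independent of $x_2$. By perfect binding, each packet has at most one plaintext. So the packets queried before contact, or output without contact, include one with plaintext $x_2$ with probability at most $(T+1)2^{-\lambda}$.

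At most $T+1$ packets are queried or output in total. Hence each new packet after contact satisfies $g$ with probability $\rho$, given the past. In the ideal world we thus have

$$\Pr[E]\le(\rho+\mathrm{negl}(\lambda))(T+1)\rho+(T+1)2^{-\lambda}\le\rho/2+\mathrm{negl}(\lambda).$$

Since $\rho>1/(4(T+1))$, the gap between the two worlds is not negligible. ∎
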